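\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\prob}[1]{\mathbb{P}\left\lbrace#1\right\rbrace}
\newcommand{\avg}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}

\title{A short proof of the learning curves of hierarchical data\\
with power-law distributed production rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data generated by a hierarchy of random production rules display two kinds of
scaling law. Cagnetta, Kang and Wyart found that, when the rules of one level
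obey Zipf's law, the Zipf exponent sets the decay of the classification error
but has no effect on the exponent of next-token prediction. We give a short and
self-contained proof of both laws under their learning assumption. It rests on
two observations. First, a level of the grammar is a random hash function, so a
single lemma on norms yields all the sample complexities. Second, the excess
next-token loss is comparable to the probability that a wrong last token can be
parsed without failing or rejoining the true derivation. This probability is
exactly geometric in the depth, whatever the distribution of the rules.
\end{abstract}

\section{Introduction}\label{sec:intro}

The test loss of large neural networks often falls as a power of the number $P$
of training examples \citep{hestness2017,kaplan2020}. Two properties of data
have been proposed as the cause. One is the heavy-tailed frequency of features
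\citep{hutter2021}. The other is hierarchical structure, whose deeper levels
take more data to uncover \citep{cw2024}.

\citet{ckw2025}, henceforth CKW, combined the two properties by giving Zipf
probabilities $f_k\propto k^{-(1+a)}$ to the rules of the Random Hierarchy Model
(RHM) of \citet{rhm2024}. They assume that a rule is learnt once its correlation
with the target rises above the sampling noise. Their main result is a
dichotomy: the classification error decays as $P^{-a/(1+a)}$, whereas the
next-token exponent is that of the uniform model for every $a$.

The derivation of CKW imports variance formulas from the two earlier RHM papers
and extends them through the covariances of individual matrix entries. It then
uses an Euler--Maclaurin expansion for classification, and an approximate
enumeration of ambiguous contexts for next-token prediction. We show that these
steps can be replaced by one lemma on norms and one first-moment count.

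\subsection{Our contributions}

CKW present their result as a derivation. We state it as
Theorems~\ref{thm:class} and~\ref{thm:next}, and prove it using no earlier result
on the RHM.
\begin{itemize}
\item We treat each level of the grammar as a hash function that nearly
preserves the norm of zero-sum vectors (Section~\ref{sec:background}). Every
correlation is then computed by multiplying one scalar per level.
\item For classification (Section~\ref{sec:class}), the sample complexities
follow exactly from one such product, wherever the Zipf level lies. Comparing a
sum with an integral gives the power law and its constant.
\item For next-token prediction (Section~\ref{sec:next}), the same lemma gives
the sample complexities. We avoid computing the loss plateaus, and instead bound
their distance from the optimal loss on both sides. The bounds do not involve
the rule probabilities, which is why the exponent does not either.
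\end{itemize}

\subsection{Additional related works}

Level-by-level computations of RHM correlations are due to \citet{rhm2024} and
\citet{cw2024}, and are summarised by \citet{cfsw2025}. \citet{parley2026} use
norms of centred transition matrices for grammars with varying trees. The closest
antecedent of our entropy argument is the recursion of \citet{cw2024} for the
mean number of tokens compatible with a context. It contains the rate $\lambda$
used below, and bounds each plateau from above, but it does not bound the
difference between two plateaus. \citet{ren2026} prove that layerwise gradient
descent learns RHM classification with uniform rules. That work concerns an
actual training algorithm, and does not address the two laws studied here.

Lemma~\ref{lem:hash} is a without-replacement form of the standard moment
calculation for sketching and feature hashing \citep{ams1999,weinberger2009}. Its
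proof is the usual one for quadratic permutation statistics \citep{mantel1967}.

\section{Notation and setup}\label{sec:setup}

\paragraph{Hierarchical generative model.}
Fix integers $v,m,s,L\ge2$ with $m\le v^{s-1}$, and set
\[
N=v^s,\qquad \rho=\frac{m}{v^{s-1}},\qquad
\kappa=\frac{1-1/v}{1-1/N},\qquad \lambda=\kappa\rho=\frac{m(v-1)}{N-1}.
\]
Symbols take values in $[v]=\{1,\dots,v\}$. A \emph{rule} is a pair
$(\mu,k)\in[v]\times[m]$, made of a parent symbol $\mu$ and a \emph{rank} $k$. We
pad the $vm$ rules with $N-vm$ unused indices to obtain $N$ \emph{slots}. A
grammar consists of independent, uniformly random bijections $R_1,\dots,R_L$
from the slots to $[v]^s$. Thus each level assigns distinct random $s$-tuples to
its rules, as in the RHM.

To generate a datum, draw a uniform label $Y\in[v]$ at level $L$. Each
level-$\ell$ symbol $\mu$ draws an independent rank $k$ and produces the $s$
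level-$(\ell-1)$ symbols $R_\ell(\mu,k)$. Level $0$ holds the tokens
$X_1,\dots,X_d$, with $d=s^L$. Ranks are uniform, except at one level $h$ where
they have probabilities $f_1\ge\dots\ge f_m>0$. Zipf's law with exponent $a>0$ is
the case $f_k=k^{-1-a}/\zeta_m$, where $\zeta_m=\sum_{j\le m}j^{-1-a}$.

We write $\mathbb P$ and $\E$ for the law of the data given the grammar, and
$\avg{\cdot}$ for the average over grammars. Norms are Euclidean (Frobenius for
matrices), $e_\mu$ is a basis vector of $\mathbb R^v$, and
$u=(1/v,\dots,1/v)^\top$. Constants in $O(\cdot)$ are absolute.

\paragraph{Learning setup.}
In classification the target is $Y$, and the test error is $\varepsilon(P)$. In
next-token prediction the target is $X_d$, the test cross-entropy is $\Ls(P)$,
and we take $h=1$ as CKW do. The mean loss of the $s^\ell$-gram predictor is the
conditional entropy
\[
\Ls_\ell=\avg{H(X_d\mid X_{d-s^\ell+1},\dots,X_{d-1})},
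\]
so $\Ls_L$ is the optimal loss.

\section{Theoretical background}\label{sec:background}

\subsection{Learning from correlations}

Let $G$ be the target, $\bm X$ an $s$-tuple of sibling tokens, and $K$ the rank
of the level-$h$ rule above $\bm X$. The part of the tuple--target correlation
due to rank $k$ is
\[
C_k(\bm\mu,\nu)=\prob{\bm X=\bm\mu,K=k,G=\nu}-\prob{\bm X=\bm\mu,K=k}\prob{G=\nu}.
\]
CKW take the sampling variance of an entry to be the probability of the
corresponding event divided by $P$. These probabilities sum to $f_k$, so the
signal exceeds the noise when $P$ exceeds the \emph{threshold}
\begin{equation}\label{eq:threshold}
f_k\big/\avg{\|C_k\|^2}.
\end{equation}
For $h=1$, the matrix $C_k$ is supported on $v^2$ entries, and
\eqref{eq:threshold} is their comparison of the mean square entry with
$f_k/(v^2P)$.

We denote the threshold by $P_k^*$ when $G=Y$. When $G=X_d$, we denote it by
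$P_{\ell,k}$, where $\ell\ge2$ is the level of the lowest common ancestor of
$\bm X$ and $X_d$. Let $\underline P_\ell$ and $\overline P_\ell$ be the smallest
and largest $P_{\ell,k}$ over all ranks and all such tuples. The following is
Assumption~3.1 of CKW, in the form in which they apply it to each task.

\begin{assumption}\label{ass}
\emph{(i)} In classification, the level-$h$ rules of rank $k$ are learnt if and
only if $P>P_k^*$. An input is classified correctly if and only if all the
level-$h$ rules in its derivation are learnt.
\emph{(ii)} In next-token prediction, $\Ls(P)\le\Ls_\ell$ if
$P>\overline P_\ell$, and $\Ls(P)\ge\Ls_{\ell-1}$ if $P<\underline P_\ell$.
\end{assumption}

\subsection{Production rules as hash functions}

Fix a level, with bijection $R$, and a nonempty set $I$ of positions in the
tuple. Reading these positions sorts the slots into $b=v^{|I|}$ buckets of equal
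size. For a vector $w$ indexed by slots, let $S_Iw$ be the vector of bucket sums,
\[
(S_Iw)(\xi)=\sum_{r:\,R(r)_I=\xi}w_r,\qquad \xi\in[v]^I .
\]

\begin{lemma}\label{lem:hash}
If $w$ is fixed and $\sum_rw_r=0$, then $\|S_Iw\|^2$ has mean
$\frac{1-1/b}{1-1/N}\|w\|^2$ and variance at most $26\|w\|^4/b$.
\end{lemma}

The proof is in Appendix~\ref{app:hash}. If the ranks have law $g$, the
transition matrix from a parent to its children in positions $I$ is
$Tx=S_I(x\otimes g)$, where $x\otimes g$ is set to zero on unused slots. It
preserves zero sums. Since $\|x\otimes g\|=\|x\|\|g\|$, for zero-sum $x$ we get
\begin{equation}\label{eq:one}
\avg{\|Tx\|^2}=
\begin{cases}
\kappa\,\|g\|^2\|x\|^2&\text{for a single child},\\
\|g\|^2\|x\|^2&\text{for the whole tuple}.
\end{cases}
\end{equation}
Now let $T,T'$ be single-child matrices of the same uniform level, possibly equal,
and let $x,x'$ have zero sum. By Cauchy--Schwarz, the variance bound also bounds
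the covariance of the two squared norms. As $\kappa=1+O(1/v)$, this gives
\begin{equation}\label{eq:two}
\avg{\|Tx\|^2\|T'x'\|^2}=\bigl(1+O(1/v)\bigr)\,m^{-2}\,\|x\|^2\|x'\|^2 .
\end{equation}

\section{Root classification}\label{sec:class}

\begin{theorem}\label{thm:class}
For every level $h$ and every $f$,
\[
P_k^*=\frac{P_0}{f_k},\qquad
P_0=\frac{v^2}{v-1}\Bigl(\frac m\kappa\Bigr)^{L-1}=v\,m^{L-1}e^{O(L/v)} .
\]
Under Assumption~\ref{ass},
\begin{equation}\label{eq:curve}
\varepsilon(P)=1-\Bigl(\sum_{k:\,P_k^*<P}f_k\Bigr)^{s^{L-h}} .
\end{equation}
For Zipf's law, with $a,s,L$ fixed, $P/P_0\to\infty$ and $P/P_0=o(m^{1+a})$,
\begin{equation}\label{eq:classlaw}
\varepsilon(P)=(1+o(1))\,\frac{s^{L-h}}{a\,\zeta(1+a)^{1/(1+a)}}
\Bigl(\frac{P}{P_0}\Bigr)^{-a/(1+a)},
\end{equation}
where $\zeta$ is the Riemann zeta function.
\end{theorem}

\begin{proof}
The rank $K$ is independent of $Y$. Conditioning on $K=k$ replaces $f$ by a point
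mass at one node. Hence
\[
C_k(\cdot,y)=\frac{f_k}{v}\,T_1T_2\cdots T_L(e_y-u),
\]
where $T_L,\dots,T_2$ lead from the root to the parent of $\bm X$, and $T_1$
produces the whole tuple. These matrices are independent. Their rank laws have
$\|g\|^2=1$ at level $h$ and $\|g\|^2=1/m$ at the other $L-1$ levels. Applying
\eqref{eq:one} to each, and using $\sum_y\|e_y-u\|^2=v-1$, we find
\[
\avg{\|C_k\|^2}=f_k^2\,\frac{v-1}{v^2}\Bigl(\frac\kappa m\Bigr)^{L-1}
=\frac{f_k^2}{P_0}.
\]
This gives $P_k^*$. A derivation contains $s^{L-h}$ independent level-$h$ ranks,
which gives \eqref{eq:curve}.

For Zipf's law, the ranks not yet learnt are those with
$k\ge k_*=(P/(P_0\zeta_m))^{1/(1+a)}$. In the stated limit $k_*\to\infty$,
$k_*/m\to0$ and $\zeta_m\to\zeta(1+a)$. By monotonicity,
$\sum_{k_*\le k\le m}k^{-1-a}$ differs from $\int_{k_*}^mx^{-1-a}\,dx$ by at most
$k_*^{-1-a}$. These ranks therefore have total probability
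$\tau=(1+o(1))\,k_*^{-a}/(a\zeta_m)$. Finally,
$\varepsilon=1-(1-\tau)^{s^{L-h}}=(1+o(1))\,s^{L-h}\tau$, which is
\eqref{eq:classlaw}.
\end{proof}

For $h=1$ and large $v$, these are the thresholds, learning curve and scaling law
of CKW.\footnote{Their main text omits the $a$-dependent constant. Their appendix
has $1/(a\zeta(1+a))$, because the normalisation of $f$ is dropped when solving
for the cutoff rank.} The upper limit on $P$ is necessary, since
\eqref{eq:curve} vanishes for $P>P_0/f_m$.

\section{Next-token prediction}\label{sec:next}

Throughout this section $h=1$ and $\rho<1$. The distribution $f$ is arbitrary.

\subsection{Sample complexities and loss plateaus}

\begin{proposition}\label{prop:thresholds}
Let $v$ and $m$ exceed a sufficiently large absolute constant. For
$2\le\ell\le L$, every rank $k$ and every choice of tuple,
\[
P_{\ell,k}=\frac{v\,m^{2\ell-3}}{(1-\rho)\,f_k\,\|f\|^2}\;
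e^{O(\ell/v+v^{-1/2}+m^{-1/2})} .
\]
Moreover, $f_k\|f\|^2P_{\ell,k}$ is exactly independent of $k$ and $f$.
\end{proposition}

This is the formula of CKW, with an error term. In the proof
(Appendix~\ref{app:corr}), the common ancestor contributes $(1-\rho)/(vm)$ to the
signal, each of the $\ell-2$ intermediate levels contributes $m^{-2}$, and $f$
enters only at the bottom.

\begin{proposition}\label{prop:entropy}
For all $v,m\ge2$ and $1\le\ell<L$,
\[
\frac{1-\rho}{8vm}\,\lambda^\ell\;\le\;\Ls_\ell-\Ls_L\;\le\;v\,\lambda^\ell .
\]
\end{proposition}

The proof (Appendix~\ref{app:entropy}) replaces the last token by a wrong one and
parses upwards. At each level, this parse survives and stays distinct from the
true one with probability exactly $\lambda$. Context beyond level $\ell$ can help
only if some wrong parse lasts that long. Conversely, the next level then has a
chance of refuting it that is bounded below independently of $\ell$.

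\subsection{The scaling law}

\begin{theorem}\label{thm:next}
Let $v$ and $m$ be as in Proposition~\ref{prop:thresholds}. Under
Assumption~\ref{ass}, for $\overline P_2<P<\underline P_L$,
\[
c_1P^{-\beta_+}\le\Ls(P)-\Ls_L\le c_2P^{-\beta_-},\qquad
\beta_\pm=\frac{\log(1/\lambda)}{2\log m\mp B/v}.
\]
Here $B$ is an absolute constant, and $c_1,c_2>0$ do not depend on $P$ or $L$.
The exponents $\beta_\pm$ do not depend on $f$.
\end{theorem}

\begin{proof}
Put $\Lambda_\pm=m^2e^{\pm B/v}$, so that
$\lambda=\Lambda_+^{-\beta_-}=\Lambda_-^{-\beta_+}$. For a suitable $B$,
Proposition~\ref{prop:thresholds} gives $c_3,c_4>0$, independent of $\ell$ and
$L$, such that
$c_3\Lambda_-^\ell\le\underline P_\ell\le\overline P_\ell\le c_4\Lambda_+^\ell$.

Take the largest $\ell$ with $\overline P_\ell<P$. Then $\ell<L$,
$\Ls(P)\le\Ls_\ell$ and $P\le c_4\Lambda_+^{\ell+1}$, so that
$\lambda^{\ell+1}\le(P/c_4)^{-\beta_-}$. Next take the largest $\ell$ with
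$\underline P_\ell\le P$. Then $\ell<L$, $\Ls(P)\ge\Ls_\ell$ and
$P\ge c_3\Lambda_-^\ell$, so that $\lambda^\ell\ge(P/c_3)^{-\beta_+}$. In each
case Proposition~\ref{prop:entropy} gives the required bound.
\end{proof}

Since $\log(1/\lambda)=\log(v^{s-1}/m)+O(1/v)$, both exponents reduce at large
$v$ to
\[
\beta=\frac{\log(v^{s-1}/m)}{2\log m}.
\]
This is the exponent of \citet{cw2024} for uniform rules, which CKW predict for
every $a$.\footnote{Their displayed law is to be read for the excess loss, with
the sign that makes it decrease. Like their variance formulas, it is a
large-$v$ statement, and it neglects factors independent of $P$.} Their
restriction to $m\ll v^{s-1}$ is not needed.

\section{Conclusions}\label{sec:conclusions}

In both tasks, a rule of probability $f_k$ needs a number of examples
proportional to $1/f_k$. In classification the error is governed by the mass of
the rules not yet learnt, so the tail of $f$ determines the exponent. In
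next-token prediction the excess loss is governed by the survival of wrong
parses. Survival depends on which tuples are grammatical, and not on how often
they occur. The distribution $f$ then moves the thresholds by factors independent
of the level, and the exponent is unchanged.

\section*{Limitations}

As in CKW, the learning curves are conditional on Assumption~\ref{ass}; we prove
nothing about gradient descent. The threshold formulas and the entropy bounds are
unconditional. For next-token prediction we bound the prefactor without
evaluating it. In particular, we bypass the approximate formula of CKW for the
plateau heights, which they use as a step towards the exponent. The initial
memorisation stage, which they describe using \citet{hutter2021}, lies before the
range of Theorem~\ref{thm:next}.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1999)]{ams1999}
N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of approximating the
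frequency moments. \emph{J. Comput. Syst. Sci.}, 58:137--147, 1999.

\bibitem[Cagnetta and Wyart(2024)]{cw2024}
F.~Cagnetta and M.~Wyart. Towards a theory of how the structure of language is
acquired by deep neural networks. \emph{NeurIPS}, 2024. arXiv:2406.00048.

\bibitem[Cagnetta et~al.(2024)]{rhm2024}
F.~Cagnetta, L.~Petrini, U.~M. Tomasini, A.~Favero and M.~Wyart. How deep neural
networks learn compositional data: the Random Hierarchy Model.
\emph{Phys. Rev. X}, 14:031001, 2024.

\bibitem[Cagnetta et~al.(2025a)]{ckw2025}
F.~Cagnetta, H.~Kang and M.~Wyart. Learning curves theory for hierarchically
compositional data with power-law distributed features. \emph{ICML}, PMLR
267:6149--6164, 2025. arXiv:2505.07067.

\bibitem[Cagnetta et~al.(2025b)]{cfsw2025}
F.~Cagnetta, A.~Favero, A.~Sclocchi and M.~Wyart. Scaling laws and representation
learning in simple hierarchical languages: transformers vs.\ convolutional
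architectures. arXiv:2505.07070, 2025.

\bibitem[Hestness et~al.(2017)]{hestness2017}
J.~Hestness et~al. Deep learning scaling is predictable, empirically.
arXiv:1712.00409, 2017.

\bibitem[Hutter(2021)]{hutter2021}
M.~Hutter. Learning curve theory. arXiv:2102.04074, 2021.

\bibitem[Kaplan et~al.(2020)]{kaplan2020}
J.~Kaplan et~al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

\bibitem[Mantel(1967)]{mantel1967}
N.~Mantel. The detection of disease clustering and a generalized regression
approach. \emph{Cancer Research}, 27:209--220, 1967.

\bibitem[Parley et~al.(2026)]{parley2026}
J.~T. Parley, F.~Cagnetta and M.~Wyart. Deep networks learn to parse
uniform-depth context-free languages from local statistics. arXiv:2602.06065,
2026.

\bibitem[Ren et~al.(2026)]{ren2026}
Y.~Ren, Y.~Dandi, F.~Krzakala and J.~D. Lee. Provable learning of Random
Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756,
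2026.

\bibitem[Weinberger et~al.(2009)]{weinberger2009}
K.~Weinberger, A.~Dasgupta, J.~Langford, A.~Smola and J.~Attenberg. Feature
hashing for large scale multitask learning. \emph{ICML}, 2009. arXiv:0902.2206.

\end{thebibliography}

\appendix

\section{Norms under hashing}\label{app:hash}

This section proves Lemma~\ref{lem:hash}. Two distinct slots share a bucket with
probability $q=(N/b-1)/(N-1)\le1/b$. For $r\ne r'$, let $A_{rr'}$ be the
indicator of this event minus $q$. Since $w$ has zero sum,
\[
\|S_Iw\|^2=(1-q)\|w\|^2+\sum_{r\ne r'}w_rw_{r'}A_{rr'} .
\]
The last sum has mean zero, which gives the mean.

By symmetry, $\avg{A_{rr'}A_{tt'}}$ takes a value $\gamma_j$ that depends only on
the number $j$ of slots common to the two pairs, and $\gamma_2=q(1-q)\le1/b$. All
buckets have the same size, so $\sum_{t'\ne t}A_{tt'}=0$ for every $t$. Multiply
this identity by $A_{rr'}$ and average, first with $t=r$ and then with
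$t\notin\{r,r'\}$. This gives $\gamma_2+(N-2)\gamma_1=0$ and
$2\gamma_1+(N-3)\gamma_0=0$. Using $\|w\|_1^2\le N\|w\|^2$ and $N\ge4$, the
variance is at most
\[
2\gamma_2\|w\|^4+4|\gamma_1|\,\|w\|^2\|w\|_1^2+|\gamma_0|\,\|w\|_1^4
\le(2+8+16)\,\gamma_2\|w\|^4 . \tag*{$\square$}
\]

\section{Tuple--token correlations}\label{app:corr}

This section proves Proposition~\ref{prop:thresholds}. Let $Z_j$ be the level-$j$
ancestor of $Z_0=X_d$, and let $\pi_j$ be its law, which depends only on
$R_{j+1},\dots,R_L$. We follow the correlation downwards from $Z_\ell$.

\paragraph{The common ancestor.}
Let $w_\ell$ be the law of the rule used at $Z_\ell$, minus the uniform law on the
$N$ slots. It has zero sum, $\|w_\ell\|^2\le1/m$, and
\[
\|w_\ell\|^2=\frac{\|\pi_\ell\|^2}{m}-\frac1N
=\frac{1-\rho}{vm}+\frac{\|\pi_\ell-u\|^2}{m}.
\]
We have $\pi_L=u$, and $\pi_\ell-u=S_{\{s\}}w_{\ell+1}$ for $\ell<L$.
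Lemma~\ref{lem:hash} therefore gives
$\avg{\|w_\ell\|^2}=\frac{1-\rho}{vm}\sum_{j=0}^{L-\ell}(\kappa/m)^j$.

The tuple descends from a child of $Z_\ell$ in some position $i<s$, and $X_d$
from the child in position $s$. These two children have marginals $u+x$ and
$u+x'$, where $x=S_{\{i\}}w_\ell$ and $x'=S_{\{s\}}w_\ell$. Their covariance
matrix (joint law minus product of marginals) is
\[
D=S_{\{i,s\}}w_\ell-\bigl[(u+x)(u+x')^\top-uu^\top\bigr].
\]
Average over $R_\ell$ using Lemma~\ref{lem:hash}. The first term has mean square
norm $(1+O(v^{-2}))\|w_\ell\|^2$. The bracket has square norm
$(\|x\|^2+\|x'\|^2)/v+\|x\|^2\|x'\|^2$, whose mean is
$O(1/v+1/m)\|w_\ell\|^2$. The triangle inequality in $L^2$ yields
\begin{equation}\label{eq:top}
\avg{\|D\|^2}=\frac{1-\rho}{vm}\bigl(1+O(v^{-1/2}+m^{-1/2})\bigr).
\end{equation}

\paragraph{The two branches.}
Let $M$ and $M'$ be the products of the $\ell-2$ transition matrices leading from
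these children to the parent of $\bm X$ and to $Z_1$. The branches are generated
independently given the children, so these two level-$1$ symbols have covariance
$F=MDM'^\top$. The pair $(M,M')$ depends only on $R_2,\dots,R_{\ell-1}$, and is
thus independent of $D$.

The rows and columns of $D$ sum to zero. Relabelling the symbols in one position
of all tuples preserves the law of $R_\ell$, so the law of $D$ is invariant under
row permutations and, separately, under column permutations. An exchangeable
zero-sum random vector $y\in\mathbb R^v$ has $\avg{yy^\top}$ proportional to
$\sum_\mu(e_\mu-u)(e_\mu-u)^\top$. For a fixed matrix $M$, it follows that
\[
\avg{\|My\|^2}=n(M)\avg{\|y\|^2},\qquad
n(M)=\frac1{v-1}\sum_\mu\|M(e_\mu-u)\|^2 .
\]
Given $(M,M')$, apply this to the columns of $DM'^\top$ and then to the rows of
$D$. Then expand $n(M)n(M')$ and apply \eqref{eq:two} once per level, noting that
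$n$ equals $1$ on the identity matrix:
\begin{equation}\label{eq:mid}
\avg{\|F\|^2}=\avg{n(M)\,n(M')}\avg{\|D\|^2}
=m^{-2(\ell-2)}e^{O(\ell/v)}\avg{\|D\|^2}.
\end{equation}

\paragraph{The bottom level.}
Let $T$ be the transition matrix from $Z_1$ to $X_d$. The row of $C_k$ indexed by
the tuple $R_1(\mu,k)$ is $f_kT$ applied to row $\mu$ of $F$, and all other rows
vanish. The rows of $F$ have zero sum and are independent of $R_1$, so
\eqref{eq:one} gives
\[
\avg{\|C_k\|^2}=\kappa\,f_k^2\,\|f\|^2\avg{\|F\|^2}.
\]
The matrix $F$ does not depend on $k$ or $f$. Substituting \eqref{eq:top} and
\eqref{eq:mid} into \eqref{eq:threshold} completes the proof. \hfill$\square$

\section{Cross-entropy bounds}\label{app:entropy}

This section proves Proposition~\ref{prop:entropy}. With $Z_j$ and $\pi_j$ as
above, write the rule used at $Z_j$ as
\begin{equation}\label{eq:spine}
R_j(Z_j,K_j)=(W_j,Z_{j-1}),\qquad W_j\in[v]^{s-1}.
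\end{equation}
Since the $R_j$ are injective, the $s^\ell-1$ tokens preceding $X_d$ determine
$W_{\le\ell}=(W_1,\dots,W_\ell)$. Given $W_{\le\ell}$, these tokens are
independent of $Z_0$. Hence $\Ls_\ell=\avg{H(Z_0\mid W_{\le\ell})}$.

\paragraph{Counting wrong parses.}
To \emph{parse} a candidate token $x$, put $z_0=x$ and
$(z_j,k_j)=R_j^{-1}(W_j,z_{j-1})$, stopping if this slot is unused. Call $x$ a
\emph{rival} if its parse reaches level $\ell$ with $z_\ell\ne Z_\ell$. This
requires $z_j\ne Z_j$ for all $j\le\ell$, because parses that meet stay together.

Condition on all the $Z_j,K_j,W_j$ and on $R_{\ell+1},\dots,R_L$. Then
$R_1,\dots,R_\ell$ are independent, and each is uniform subject to its one
constraint \eqref{eq:spine}. So if $z_{j-1}\ne Z_{j-1}$, the slot
$R_j^{-1}(W_j,z_{j-1})$ is uniform over the $N-1$ slots other than $(Z_j,K_j)$,
given the lower levels. Exactly $m(v-1)$ of these are rules with a parent other
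than $Z_j$. Each of the $v-1$ wrong tokens is therefore a rival with probability
$\lambda^\ell$, in which case $(z_\ell,k_1)$ is uniform over
$([v]\setminus\{Z_\ell\})\times[m]$. Thus, for each $z\ne Z_\ell$ and each $k$,
\begin{equation}\label{eq:count}
\text{the conditional mean number of rivals with $(z_\ell,k_1)=(z,k)$ is }
\lambda^\ell/m .
\end{equation}

\paragraph{Upper bound.}
Given $Z_\ell$, the pair $(Z_0,W_{\le\ell})$ is independent of
$W_{\ell+1},\dots,W_L$. By the chain rule,
\[
H(Z_0\mid W_{\le\ell})
\le H(Z_\ell\mid W_{\le\ell})+H(Z_0\mid Z_\ell,W_{\le L})
\le H(Z_\ell\mid W_{\le\ell})+H(Z_0\mid W_{\le L}).
\]
If there are $J$ rivals, at most $1+J$ values of $Z_\ell$ are compatible with
$W_{\le\ell}$. Summing \eqref{eq:count},
\[
\Ls_\ell-\Ls_L\le\avg{\E\log(1+J)}\le\avg{\E J}=(v-1)\lambda^\ell .
\]

\paragraph{Lower bound.}
Let $p_\ell$ be the law of $Z_0$ given $W_{\le\ell}$. It is supported on tokens
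whose parse reaches level $\ell$, and on those it is proportional to
$\pi_\ell(z_\ell)f_{k_1}$. There are at most $v$ such weights, each at most $1$,
so $p_\ell(x)\ge\pi_\ell(z_\ell)f_{k_1}/v$. By Jensen's inequality and
$-\log(1-t)\ge t$,
\[
\mathrm{KL}(p_{\ell+1}\,\|\,p_\ell)\ge-\log p_\ell(\operatorname{supp}p_{\ell+1})
\ge p_\ell\{x:p_{\ell+1}(x)=0\}.
\]
Let $U$ be the set of symbols $z$ for which $R_{\ell+1}^{-1}(W_{\ell+1},z)$ is
unused. A rival with $z_\ell\in U$ has $p_{\ell+1}(x)=0$. Both $U$ and $\pi_\ell$
are fixed by the conditioning in \eqref{eq:count}, and $Z_\ell\notin U$. Since
$\sum_kf_k=1$,
\[
\Ls_\ell-\Ls_L\ge\Ls_\ell-\Ls_{\ell+1}
=\avg{\E\,\mathrm{KL}(p_{\ell+1}\,\|\,p_\ell)}
\ge\frac{\lambda^\ell}{vm}\avg{\E\,\pi_\ell(U)} .
\]

To bound the last factor, draw two independent copies of the rule
$(Z_{\ell+1},K_{\ell+1})$; their law does not depend on $R_{\ell+1}$. Splice the
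first $s-1$ symbols of the first tuple with the last symbol of the second. Then
$\avg{\E\,\pi_\ell(U)}$ is the probability that the spliced tuple belongs to an
unused slot. The two rules differ with probability at least $1-1/m\ge1/2$. If
they do, their tuples differ both in the last symbol and in the prefix with
probability $(v-1)(v^{s-1}-1)/(N-1)\ge1/4$. The splice is then a third tuple,
whose slot is unused with probability $(N-vm)/(N-2)\ge1-\rho$. Therefore
$\avg{\E\,\pi_\ell(U)}\ge(1-\rho)/8$. \hfill$\square$

\end{document}
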